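# When Can Itemwise Rewards Be Certified? Exact Annotation Thresholds and the Uniqueness of Bradley–Terry

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference corpora contain many prompts and few votes on each. We determine when such data can certify that itemwise rewards are adequate, with scores free to vary arbitrarily between prompts. Among all continuous, strictly increasing, symmetric links, a bounded number of votes per prompt suffices exactly when the inverse link is a rational function or a multiple of the logarithm of one. Thurstone's model therefore cannot be certified at any fixed budget. Every certifiable link needs at least six votes, and only Bradley–Terry attains six. If no pair is compared twice, Bradley–Terry is the only certifiable link, and the threshold is exactly six sampled responses per prompt. With five responses, every relational preference can be hidden in a population whose votes look exactly itemwise. With six, one eight-vote statistic has nonnegative mean, which vanishes precisely on Bradley–Terry preferences. A seventh response gives an explicit certificate for payoffs and regularized Nash policies. Its payoff rate is optimal in the number of prompts and does not depend on the size of the response space.

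## 1 Introduction

An itemwise reward replaces a table of comparisons by one score per response. Anonymous (2027) proposed auditing this replacement separately on each prompt–rubric row. On human data with 10–21 votes per pair, that audit left all 30 prompts indeterminate. Corpora usually grow by adding prompts, so the relevant question is whether many shallow rows can settle what no single row can.

Let $W(x,y)$ be the probability that response $x$ is preferred to $y$ in one row. For a link $F$, the row is *scalar* if $W(x,y)=F(u(x)-u(y))$ for some reward $u$. Every row has its own reward, and a bounded number of votes estimates none of them consistently. Pooling can also cancel violations, since one row may have too much circulation and another too little. A protocol *certifies* scalarity if no such cancellation can make a partly relational population look itemwise.

We find every link that admits certification, and its exact cost.

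| Link | Votes needed per row, repeats allowed | Responses needed per row, one vote per pair |
|---|---|---|
| Logistic (Bradley–Terry) | exactly 6 | exactly 6 |
| Other links with rational or log-rational inverse | exactly $2d_F\ge 8$ | no finite number |
| All others, including Thurstone | no finite number | no finite number |

Here $d_F$ is the degree of the link's triangle equation.

**Contributions.** **First**, we classify certifiable links without assuming smoothness and compute their vote thresholds (Theorems 4.1 and 4.2). **Second**, we prove that one inequality on six-vertex tournaments has exactly the Bradley–Terry rows as its equality cases (Theorem 4.3). **Third**, we show that neither five responses nor any other link can replace it (Theorem 4.4). **Fourth**, we give a finite-sample certificate that carries over to the deployed policy (Theorem 4.5). Appendix A contains the proofs.

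## 2 Related Work and Statistical Distinction

**Testing one comparison table.** Makur & Singh (2025a;b), Singh & Davidov (2026) and Xing (2026) test the fit of a score model to one table. Anonymous (2027) adds tolerances, simultaneous rowwise decisions and policy bounds, using the Hodge decomposition of Jiang et al. (2011). These methods gain power as evidence on a table grows. Georgakopoulos & Tyros (2016) test Bradley–Terry from constantly many entries, read as exact probabilities. Here only binary votes are seen, and evidence per row stays bounded.

**Incidental parameters.** Chamberlain (2010) singled out the logistic link in two-period binary panels, and Davezies et al. (2023) found further links for longer panels. That literature seeks moment restrictions that eliminate nuisance effects and identify a common slope. Lemma 3.1 adapts its convexity arguments and the duality behind functional differencing (Bonhomme, 2012). Certification asks that the restrictions exclude every alternative population.

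**Tournament limits.** Our rows are tournament kernels (Thörnblad, 2016). Small subtournament counts characterize the constant kernel (Chung & Graham, 1991), and Lovász & Szegedy (2011) developed finite forcibility and the use of squared rooted densities for it. Lauritzen (2008) characterized infinite exchangeable Rasch arrays through sufficiency of their margins. The triangle product rule for Bradley–Terry is classical (Luce, 1959), but squaring it uses each pair twice. We know of no earlier characterization of the Bradley–Terry family by subtournaments of bounded size.

## 3 Sampled Rows and Bounded Protocols

A *link* is an increasing homeomorphism $F:\mathbb R\to(0,1)$ with $F(-t)=1-F(t)$. Write $g=F^{-1}$. The link is *logistic* if $F(t)=\sigma(ct)$ for some $c>0$, where $\sigma(t)=1/(1+e^{-t})$.

Represent the response generator by the uniform law on $[0,1]$. A *row* is a measurable $W:[0,1]^2\to(0,1)$, bounded away from 0 and 1, with $W(x,y)+W(y,x)=1$. It is *scalar* if $W(x,y)=F(u(x)-u(y))$ almost everywhere for some $u$. A finite table gives a *block row*, which is constant between blocks and equals $1/2$ within them. A *population* is a distribution over rows, and it is scalar if almost all its rows are.

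An *$n$-vote protocol* draws a row and finitely many independent responses. It then requests at most $n$ votes, possibly adaptively and at random, and sees only those votes. The *$m$-round robin* draws $m$ responses and compares each pair once. It can simulate every protocol on $m$ responses that never repeats a pair.

**Definition 3.1.** A protocol *certifies* $F$ if every population with the same transcript law as a scalar population is scalar. A row is *hidden* if some population giving it positive mass has the same transcript law as a scalar population.

A hidden nonscalar row defeats every test, however many rows are sampled. All our impossibility results use the following lemma.

**Lemma 3.1 (Hiding).** *Let $\mathcal P$ be a finite-dimensional space of functions on a set $\mathcal X$ of rows, containing the constants. Let $\mathcal N\subset\mathcal P$ consist of those vanishing on all scalar rows in $\mathcal X$. Fix $W\in\mathcal X$, and suppose either that*

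1. *every member of $\mathcal N$ vanishes at $W$, or*
2. *no nonzero member of $\mathcal N$ is nonnegative on $\mathcal X$.*

*Then two finitely supported populations on $\mathcal X$, one scalar and one giving $W$ positive mass, have the same expectations on $\mathcal P$.*

**Assumptions and scope.** The link is declared in advance. Votes are independent given the row and the responses, so comparisons derived from one annotator's ranking are not covered. No rank, smoothness or feature structure connects different rows. Conclusions concern the population and do not label individual rows.

## 4 Classify, Count, Force, Certify

### 4.1 Certification with repeated votes

The scalar triangles $(W_{12},W_{23},W_{31})$ form the surface
$$S_F=\{p\in(0,1)^3:\ g(p_1)+g(p_2)+g(p_3)=0\}.$$

**Theorem 4.1 (Certifiable links).** *Some protocol with a bounded number of votes certifies $F$ if and only if*
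$$g=\Lambda\qquad\text{or}\qquad g=c^{-1}\log\Lambda \tag{4.1}$$
*on $(0,1)$, for a real rational function $\Lambda$ and a real $c\ne0$.*

In particular, $g'$ must be rational. This excludes three familiar links:

- the probit link, where $g'(p)\sim 1/(p\sqrt{2\log(1/p)})$ as $p\downarrow0$;
- the Laplace link, where $g'(p)=1/\min(p,1-p)$;
- the Cauchy link, where $g'(p)=\pi/\sin^2(\pi p)$.

A polynomial identity on triangles is not enough. The link with $g(p)=(2p-1)/\sqrt{p(1-p)}$ has one and is not certifiable, whereas $g(p)=(2p-1)/\{p(1-p)\}$ is certifiable.

**Theorem 4.2 (Exact vote threshold).** *Assume (4.1), and let $d_F$ be the least degree of a nonzero polynomial vanishing on $S_F$. An $n$-vote protocol certifying $F$ exists if and only if $n\ge2d_F$. Moreover $d_F\ge3$, with equality if and only if $F$ is logistic.*

### 4.2 Certification with one vote per pair

Let $V_{ij}=1$ if $i$ beats $j$, and $V_{ij}=-1$ otherwise. Let $\chi_{ijk}$ equal $1$ if the votes form the cycle $i\to j\to k\to i$, equal $-1$ for the reverse cycle, and equal $0$ otherwise. Define
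$$\widehat\Psi_6=\chi_{123}\,\chi_{145}\,V_{26}V_{46},\qquad \Psi_6(W)=\mathbb E_W\widehat\Psi_6. \tag{4.2}$$
This statistic uses eight distinct pairs.

**Theorem 4.3 (Six responses force Bradley–Terry).** *Every row satisfies $\Psi_6(W)\ge0$. Equality holds if and only if $W(x,y)=\sigma(u(x)-u(y))$ almost everywhere for some $u$.*

The mean is a squared norm, so the content of the theorem is its equality case. Vanishing says only that the averaged triangle defect is orthogonal to the range of the payoff operator, and that range can be small. The proof fits a Bradley–Terry row with the same win rates. It then tests the defect against the probability current of that fit, using a pointwise inequality on triangles (Lemma A.3).

**Theorem 4.4 (Single-vote classification).** *The $m$-round robin certifies $F$ if and only if $F$ is logistic and $m\ge6$. For logistic $F$ and $m\le5$, every row is hidden.*

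**Corollary 4.1 (Win counts).** *A population is Bradley–Terry if and only if the probability of each labelled six-response tournament depends only on its vector of win counts. The statement is false with five responses.*

### 4.3 A finite-sample audit-to-decision guarantee

Take $F=\sigma$ and regard the expected-win payoff $A=2W-1$ as an operator on $L^2[0,1]$. Scalar rows have payoffs $T_u(x,y)=\tanh\{(u(x)-u(y))/2\}$. For a row $W$ and a population $\mu$, put
$$\Delta(W)=\inf_u\|A-T_u\|_{\rm op},\qquad \mathcal D(\mu)=\{\mathbb E_\mu\Delta^4\}^{1/4}.$$
We use the operator norm because a bounded round robin cannot distinguish sufficiently fine quasirandom perturbations from vote noise.

With the generator as reference policy, the regularized Nash policy (Munos et al., 2024) is the density $p_A\propto\exp(Ap_A/\tau)$, where $\tau>0$. Add a seventh response and set
$$\widehat\Psi_7=\tfrac12\widehat\Psi_6\,(1+V_{27}V_{47}).$$

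**Theorem 4.5 (Optimal-rate certificate).** *Suppose all rows satisfy $|\operatorname{logit}W|\le\alpha$, where $\alpha>0$. Let $\overline\Psi$ average $\widehat\Psi_7$ over $Z$ independent rows, and set*
$$b=\sqrt{2\log(2/\delta)/Z},\qquad U=15\cosh^4(\alpha)\,(\overline\Psi+b)_+^{1/4}.$$
*With probability at least $1-\delta$,*
$$\mathcal D(\mu)\le U,\qquad \mathbb E_\mu\inf_u\|p_A-p_{T_u}\|_1\le \tau^{-1}e^{2/\tau}U. \tag{4.3}$$
*If $\mu$ is scalar, then on the same event $U\le15\cosh^4(\alpha)(2b)^{1/4}=O(Z^{-1/8})$.*

*The exponent is optimal for every fixed $m$. Any uniformly valid 90% upper confidence bound for $\mathcal D$ based on $Z$ $m$-round robins is at least $c_{m,\alpha}Z^{-1/8}$ with probability at least $1/2$ when $W\equiv1/2$. Here $c_{m,\alpha}>0$.*

## 5 Discussion

Many shallow rows can establish that itemwise rewards suffice, but only above a threshold in the design. Below it, more prompts cannot remove the ambiguity. The results also give an operational reason to prefer Bradley–Terry: it is the cheapest link to certify, and the only one that needs no repeated comparison.

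The impossibility results concern a fixed budget and arbitrarily fine tolerance. The hidden mass may be small, and we do not rule out approximate audits of other links with growing budgets. The constants in Theorem 4.5 are conservative, and its lower bound shows that single-vote certification is inherently slow. We have not determined the optimal rate with exactly six responses, or whether fewer than eight unrepeated votes can certify.

## References

Anonymous. When are itemwise rewards enough? Finite-sample audits for relational preferences. Submitted to ICLR, 2027.

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

S. Bonhomme. Functional differencing. *Econometrica*, 80:1337–1385, 2012.

G. Chamberlain. Binary response models for panel data: Identification and information. *Econometrica*, 78:159–168, 2010.

F. Chung and R. Graham. Quasi-random tournaments. *Journal of Graph Theory*, 15:173–198, 1991.

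L. Davezies, X. D'Haultfœuille and M. Mugnier. Fixed effects binary choice models with three or more periods. *Quantitative Economics*, 2023. arXiv:2009.08108.

A. Georgakopoulos and K. Tyros. The Bradley–Terry condition is $L_1$-testable. arXiv:1609.05194, 2016.

X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127:203–244, 2011.

S. Lauritzen. Exchangeable Rasch matrices. *Rendiconti di Matematica*, 28:83–95, 2008.

L. Lovász and B. Szegedy. Finitely forcible graphons. *Journal of Combinatorial Theory B*, 101:269–301, 2011.

R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

A. Makur and J. Singh. Minimax hypothesis testing for the Bradley–Terry–Luce model. *IEEE Transactions on Information Theory*, 71:9163–9202, 2025a.

A. Makur and J. Singh. Hypothesis testing for generalized Thurstone models. *ICML*, 2025b.

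J. W. Moon. *Topics on Tournaments*. Holt, Rinehart and Winston, 1968.

R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

E. Phragmén. Sur un théorème concernant les fonctions elliptiques. *Acta Mathematica*, 7:33–42, 1885.

R. Singh and O. Davidov. Testing for lack of fit in paired comparison data. arXiv:2604.00426, 2026.

E. Thörnblad. Decomposition of tournament limits. arXiv:1604.04271, 2016.

W. Xing. Attention-limited reward learning. arXiv:2607.04590, 2026.

E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 29:436–460, 1929.

## A Proofs

### A.1 Hiding and polarization

*Proof of Lemma 3.1.* We first find a finitely supported population $\mu_0$ that gives $W$ positive mass and annihilates $\mathcal N$. In case 1, take the point mass at $W$. In case 2, separation shows that $0$ is interior to the convex hull of the evaluation functionals in $\mathcal N^*$. That hull therefore contains a negative multiple of evaluation at $W$, which gives $\mu_0$.

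By linear duality, $\mu_0$ agrees on $\mathcal P$ with a finitely supported signed measure $\nu_+-\nu_-$ on scalar rows. The measures $\mu_0+\nu_-$ and $\nu_+$ have equal mass because $1\in\mathcal P$. Normalize them. ∎

For $p\in(0,1)^3$, let $W_p$ have three equal blocks and cyclically ordered table $p$. It is scalar exactly when $p\in S_F$. Under an $n$-vote protocol, its transcript probabilities are polynomials in $p$ of degree at most $n$. Lemma 3.1 therefore applies to these rows, with $\mathcal P$ the space of all such polynomials.

For the $m$-round robin, let $\mathcal P_m$ be the space of means $\Phi(W)=\mathbb E_W\psi$ of tournament statistics. By averaging, we may take $\psi$ invariant under relabelling. Let $P(p)=\sum_T\psi(T)\Pr_p(T)$ be its mean on a fixed table $p$. This polynomial is multi-affine, that is, affine in each entry. Call $P$ an *identity* if it vanishes on every table $p_{ij}=F(u_i-u_j)$.

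**Lemma A.1.** *If $\Phi\in\mathcal P_m$ vanishes on scalar rows, then $P$ is an identity. If also $\Phi\ge0$, then each $\partial P/\partial p_{ij}$ is an identity.*

*Proof.* On a block row with table $p$ and masses $w_1,\dots,w_m$, the mean $\Phi$ is a homogeneous polynomial in $w$. Its $w_1\cdots w_m$ coefficient is $m!P(p)$. At a scalar table this polynomial vanishes for all $w$. If $\Phi\ge0$, so do its derivatives in $p$. ∎

### A.2 Classification of links

We use standard facts about semialgebraic functions: generic analyticity, algebraicity of their graphs, and convergent Puiseux expansions (Bochnak et al., 1998). We also use the following classical result.

**Weierstrass's addition theorem** (Phragmén, 1885). *Let $\varphi$ be nonconstant and holomorphic near $0$. If $\varphi(s),\varphi(t),\varphi(s+t)$ satisfy a nonzero polynomial relation, then $\varphi$ is algebraic over $\mathbb C(y)$, where $y(t)$ is $t$, an exponential $e^{ct}$ with $c\neq0$, or a nonconstant elliptic function.*

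*Proof of Theorem 4.1.* Sufficiency is proved in Section A.3. Suppose $F$ is certifiable. Case 1 of Lemma 3.1 gives:

> (∗) A point of $(0,1)^3$ that satisfies every polynomial equation of $S_F$ belongs to $S_F$.

Thus $S_F$ is semialgebraic, and so is $G(p,r)=F(g(p)+g(r))$.

*Step 1: piecewise analyticity.* The function $G$ is strictly increasing in each argument. Outside a semialgebraic set of dimension at most one, it is therefore analytic with positive partial derivatives. All but finitely many lines $r=r_0$ meet that set in finitely many points. Since $g$ is monotone, we can choose such an $r_0$ at which $g$ is differentiable.

In the identity $g(G(p,r))=g(p)+g(r)$, vary first $r$ and then $p$. For all but finitely many $p$, this shows that $g$ is differentiable at $G(p,r_0)$ and at $p$, with
$$g'(p)=g'(r_0)\,\partial_1G(p,r_0)/\partial_2G(p,r_0).$$
Since $g$ is nonconstant, $g'(r_0)>0$. So $g$ is analytic with positive derivative outside a finite exceptional set.

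*Step 2: crossing an exceptional point $p^*$.* Choose $r$ with $G(p^*,r)$ nonexceptional. Write $G(p^*+s^k,r)=\psi(s)$ for small $s\ge0$, with $\psi$ analytic at $0$ and $k\ge1$ minimal. By analyticity, $(p^*+s^k,r,1-\psi(s))$ satisfies the polynomial equations of $S_F$ for small negative $s$ too. By (∗), the expansion holds for both signs of $s$.

If $k$ were even, $\psi$ would be even, contradicting minimality. Hence $k$ is odd, and $g(p^*+s^k)=g(\psi(s))-g(r)$ is analytic. Near each of its points, the graph of $F$ is thus an injective analytic arc $s\mapsto(t(s),p(s))$.

*Step 3: the coordinate $y$.* Let $F(t_0)$ be nonexceptional and put $\varphi(t)=F(t_0+t)$. Then
$$\varphi(s+t)=G\big(G(\varphi(s),\varphi(t)),F(-t_0)\big),$$
so Weierstrass's theorem applies. We obtain an irreducible polynomial $H$ with $H(y(t),F(t))=0$ near $t_0$. Step 2 extends this relation along $\mathbb R$.

Suppose $y$ is elliptic, or $y=e^{ct}$ with $c$ imaginary. Then $y(t+t_n)\to y(t)$ along some real sequence $t_n\to\infty$. This gives $H(y(t),1)\equiv0$, so $H$ is a constant multiple of $p-1$, which is impossible.

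If $y=e^{ct}$, conjugation shows that $e^{ct}$ and $e^{\bar ct}$ are both algebraic over $\mathbb C(F)$. They are then algebraically dependent, so $jc+l\bar c=0$ for integers $j,l$ not both zero. Hence $c$ is real or imaginary. We conclude that $y=t$, or $y=e^{ct}$ with $c$ real.

*Step 4: all branches have the same real part.* Remove from the curve $H(y,p)=0$ the finitely many points where $y=0$ or $\partial_pH=0$. The remainder is connected, and $t$ is a local coordinate on it. We may assume it contains $(y(t_0),F(t_0))$. For all but finitely many $p\in(0,1)$, it also contains the points $(y_j,p)$ for all $e=\deg_yH$ roots $y_j$.

Join the base point to $(y_j,p)$ by a path, and lift it to a path $a(\lambda)$, $0\le\lambda\le1$, in the $t$-plane. Let $F_\lambda$ be the continued germ of $F$ at $a(\lambda)$, and put $F^*_\lambda(z)=\overline{F_\lambda(\bar z)}$. Parametrize the real graph of $F$ near $-2\operatorname{Re}a(\lambda)$ as in Step 2. For a polynomial $Q$ vanishing on $S_F$, consider the analytic germ
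$$(a,s)\longmapsto Q\big(F_\lambda(a),\,F^*_\lambda(-a-t(s)),\,p(s)\big).$$
It vanishes identically at $\lambda=0$. The set of $\lambda$ at which it vanishes identically is open and closed, so it contains $1$.

Thus $(p,p,F(-2\operatorname{Re}a(1)))$ satisfies every polynomial equation of $S_F$. By (∗), $\operatorname{Re}a(1)=g(p)$.

If $y=t$, summing over the roots gives $e\,g(p)=\operatorname{Re}\sum_jy_j$. If $y=e^{ct}$, multiplying gives $\exp\{2ec\,g(p)\}=|\prod_jy_j|^2$. By Vieta's formulas, both right sides are real rational functions of $p$. Continuity gives (4.1) on all of $(0,1)$. ∎

### A.3 The exact vote threshold

*Proof of Theorem 4.2.* Clear denominators in $\sum_i\Lambda(p_i)$ or in $\prod_i\Lambda(p_i)-1$, according to the case of (4.1). The resulting polynomial $\widetilde Q$ has zero set $S_F$ in the open cube. On $S_F$ its gradient is a nonzero multiple of $(g'(p_i))_i$, so it vanishes at only finitely many points.

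Removing those points leaves a connected analytic surface, since $S_F$ is homeomorphic to a plane. The ideal of $S_F$ is therefore prime of height one. It is generated by an irreducible $Q$ of degree $d_F$. Since $Q$ divides $\widetilde Q$, its zero set in the cube is $S_F$, and $\nabla Q\ne0$ on a dense subset of $S_F$.

*Sufficiency.* Draw three responses, choose a monomial of $Q^2$ at random, and request one vote for each of its factors. This uses at most $2d_F$ votes and gives an unbiased estimate of $\int Q(W_{12},W_{23},W_{31})^2$. The integral vanishes exactly when almost every triangle lies in $S_F$. By Fubini's theorem, this happens exactly when the row is scalar.

*Necessity.* Let $n<2d_F$. A polynomial of degree at most $n$ vanishing on $S_F$ has the form $Qh$ with $\deg h<d_F$. If it is nonnegative on the cube, its gradient $h\nabla Q$ vanishes on $S_F$. Then $h$ vanishes on $S_F$, so $h=0$. Case 2 of Lemma 3.1 hides every $W_p$.

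*Least degree.* Use coordinates $x_i=2p_i-1$, with elementary symmetric polynomials $e_1,e_2,e_3$. Transpositions and $x\mapsto-x$ preserve $S_F$, so they multiply $Q$ by $\pm1$. Since $Q$ does not vanish on any plane $x_i=x_j$, it is symmetric. It is also even or odd.

We have $Q(x,-x,0)=0$, and taking limits along $S_F$ gives $Q(x,1,-1)=0$. Suppose $d_F\le3$. The two conditions eliminate every nonzero combination of $1,e_1^2,e_2$. Among combinations of $e_1,e_1^3,e_1e_2,e_3$, they leave
$$Q=\lambda(e_1+e_3)+\gamma(x_1+x_2)(x_2+x_3)(x_3+x_1).$$
So $d_F=3$, and irreducibility lets us take $\lambda=1$.

Regard $g$ as a function of $x$. On $S_F$ we have $g'(x_2)\partial_3Q=g'(x_3)\partial_2Q$. At $(x,-x,0)$ this reads
$$g'(x)=g'(0)\Big\{\gamma+\frac{1-\gamma}{1-x^2}\Big\}.$$
If $g$ were rational, $g'$ would have no residues. Then $\gamma=1$ and $g$ would be bounded, a contradiction. So $g'$ is a multiple of a logarithmic derivative and vanishes at infinity. Hence $\gamma=0$ and $F$ is logistic. Conversely, $e_1+e_3$ vanishes on the logistic surface. ∎

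### A.4 Six responses suffice

For kernels, $\circ$ is the entrywise product, juxtaposition is operator composition, and $\|\cdot\|_2$ is the $L^2$ norm. Write $\nabla v(x,y)=v(x)-v(y)$. The triangle defect is
$$f_{123}=W_{12}W_{23}W_{31}-W_{21}W_{32}W_{13}=\tfrac14(A_{12}+A_{23}+A_{31}+A_{12}A_{23}A_{31}).$$
Integrating $4f$ over its third argument gives the kernel
$$R=R_A=A\circ(1+A^2)-\nabla(A\mathbf 1). \tag{A.1}$$
Since $f$ is alternating, $R$ is skew and $R\mathbf1=0$. Given the responses, $\mathbb E\chi_{123}=f_{123}$. Conditioning on responses 1 and 6 therefore gives
$$\Psi_6(W)=\tfrac1{16}\|RA\|_2^2. \tag{A.2}$$

The first lemma is a kernel version of Zermelo's (1929) existence theorem.

**Lemma A.2 (Matching win rates).** *For every row there is a bounded $u$ such that $W^0=\sigma(\nabla u)$ satisfies $(W-W^0)\mathbf1=0$.*

*Proof.* Let $W\ge\beta>0$. Minimize the continuous convex functional
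$$\tfrac12\iint\log(e^{u(x)}+e^{u(y)})-\iint W(x,y)u(x)$$
over the weakly compact set $\{|u|\le K\}\subset L^2$. At a minimizer, the residual $\xi=(W-W^0)\mathbf1$ has mean zero. It is positive only where $u=K$ and negative only where $u=-K$.

Suppose $\xi\ne0$, so that both signs occur. A point with $\xi>0$ gives $\int\sigma(u(y)-K)\,dy\ge\beta$. With $\ell=\log(2/\beta)$, the set $\{u\ge K-\ell\}$ then has mass at least $\beta/2$. Likewise, so does $\{u\le-K+\ell\}$.

For $|t|<K-\ell$, put $I=\{u>t\}$. Antisymmetry and $\int_I\xi\ge0$ give
$$\iint_{I\times I^c}(1-W^0)\ge\iint_{I\times I^c}(1-W)\ge\beta^3/4.$$
Integrating over $t$ yields $(K-\ell)\beta^3/2\le\sup_{v\ge0}v\sigma(-v)\le1$. This is false for large $K$. ∎

**Lemma A.3 (Triangle inequality for currents).** *Let $W_{ij}=1-W_{ji}\in(0,1)$ be a table on three responses, and let $r_1,r_2,r_3>0$. Put*
$$W^0_{ij}=\frac{r_j}{r_i+r_j},\qquad J_{ij}=\frac{W_{ij}}{r_j}-\frac{W_{ji}}{r_i},\qquad h_{ij}=J_{ij}\max(W_{ij},W^0_{ij}).$$
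*Then, summing over the six orderings of $\{1,2,3\}$,*
$$E:=f_{123}(J_{12}+J_{23}+J_{31})+\tfrac12\sum_{(i,j,k)}h_{ij}(W_{ik}-W^0_{ik})\ \ge\ 0,$$
*with equality only if $J=0$.*

*Proof.* Note that $W_{ij}=W^0_{ij}(1+r_iJ_{ij})$. Write $(a,b,c)=(J_{12},J_{23},J_{31})$ and $\Sigma=a+b+c$, and put
$$\Pi_+=(1+r_1a)(1+r_2b)(1+r_3c),\qquad \Pi_-=(1-r_2a)(1-r_3b)(1-r_1c).$$
Dividing $E$ by $r_1r_2r_3/\prod_{i<j}(r_i+r_j)$ gives
$$\widetilde E=\Sigma(\Pi_+-\Pi_-)+\tfrac12\sum_{(i,j,k)}(r_j+r_k)J_{ik}\{J_{ij}+r_i(J_{ij})_+^2\}. \tag{A.3}$$
For fixed $J$, this is multi-affine in $r$. The admissible $r$ form the open box $r_i>0$, $1+r_iJ_{ij}>0$. Since $E$ is invariant under relabelling, two sign patterns cover all cases.

*Cyclic signs: $a,b,c\ge0$.* Here
$$\widetilde E=\Sigma(\Pi_+-\Pi_-)-\sum_{\rm cyc}\{r_1b(a+c)+\tfrac12r_1(r_2+r_3)a^2c\}.$$
Expanding $\Pi_+$ and using $1-\Pi_-\ge\max(r_1c,r_2a,r_3b)$, we get
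$$\Sigma(\Pi_+-1)\ge\sum_{\rm cyc}\{r_1a(b+c)+r_1r_3a^2c\},\qquad \Sigma(1-\Pi_-)\ge\sum_{\rm cyc}r_1bc.$$
Also $r_1r_2a^2c\le r_1ac$, because $r_2a\le1$. Hence $\widetilde E\ge0$.

*Transitive signs: $a,b\ge0$ and $d=-c\ge0$.* Put $s=r_2a$ and $t=r_3d$. Admissibility gives $s,t\in[0,1]$ and $r_3b\le1$, so $tb\le d$. Expanding (A.3) gives $\widetilde E=G_0+r_1G_1$, where
$$G_0=r_2(a+b)^2+r_3(b-d)^2-r_2r_3b\{a^2+\tfrac32ab+d(b-d)\},$$
$$G_1=(a-d)^2+s\{\Sigma(b+d)+\tfrac12(ad+d^2-b^2)\}+t\{\Sigma(b-a)+\tfrac12a(a+d)\}-2st\,\Sigma b.$$
The braces in $G_0$ are at most $(a+b)^2$, so $G_0\ge0$. The function $G_1$ is affine in each of $s$ and $t$, so it suffices to check the following values.

| $(s,t)$ | $G_1$ |
|---|---|
| $(0,0)$ | $(a-d)^2$ |
| $(0,1)$ | $\frac12(a-\frac d2)^2+(b-\frac d2)^2+\frac58d^2$ |
| $(1,0)$ | $a^2+ab+\frac12(b^2+d^2-ad)$ |
| $(1,1)$, when $d\ge b$ | $\frac12a^2+a(d-b)+\frac12(d^2-b^2)+bd$ |
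| $(1,t)$ with $t=d/b$, when $d<b$ | $(1-\frac t2)a^2+(1-t)(1-\frac32t)ab+(\frac12-t+\frac32t^2)b^2$ |

The first four are nonnegative. The last is at least $\frac12a^2-\frac1{24}ab+\frac13b^2\ge0$.

*Equality.* A nonnegative multi-affine function on an open box that vanishes at one point vanishes identically. The part of (A.3) linear in $r$ is
$$r_1(a+c)^2+r_2(a+b)^2+r_3(b+c)^2,$$
so $E=0$ forces $a=b=c=0$. ∎

*Proof of Theorem 4.3.* Nonnegativity follows from (A.2). Bradley–Terry rows have $f=0$, so they give equality.

Conversely, suppose $RA=0$. Take $u$ from Lemma A.2, put $v=e^u$, and apply Lemma A.3 to each triple with $r=1/v$. The current is
$$J(x,y)=\tfrac12\{v(x)+v(y)\}A(x,y)-\tfrac12\nabla v(x,y).$$
Integrate $E$ over triples. Each term $h_{ij}(W_{ik}-W^0_{ik})$ integrates to zero over response $k$. Let $M_v$ denote multiplication by $v$. Since $R\mathbf1=0$, and $R$ and $A$ are Hilbert–Schmidt,
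$$\int E=\tfrac34\langle R,J\rangle=\tfrac34\iint v(x)R(x,y)A(x,y)=-\tfrac34\operatorname{tr}(M_vRA)=0.$$
Thus $E=0$ almost everywhere. Lemma A.3 gives $J=0$, that is, $W=W^0$. ∎

### A.5 No other link and no fewer responses

*Proof of Theorem 4.4.* Theorem 4.3 proves sufficiency. Necessity has two parts.

**The link must be logistic.** Suppose the $m$-round robin certifies $F$. Theorem 4.1 gives $\Lambda(F(t))=y(t)$, with $y=t$ or $y=e^{ct}$. There is also a nonzero multi-affine identity $P$, since otherwise Lemmas A.1 and 3.1 would hide every row.

Let $D\subset\mathbb C$ be the discrete set where $y(t)$ equals $\Lambda(\infty)$ or a critical value of $\Lambda$. The germ of $F$ at any real point outside $D$ continues along every path in $\mathbb C\setminus D$. Different branches at a point take different values there.

Suppose none of these real germs has a single-valued continuation. Fix a pair $i,j$, and take real scores whose differences avoid the countable set $D\cup(D-D)$. The fundamental group of $\mathbb C\setminus D$ is generated by loops that follow a path, make a small circle around one point of $D$, and return along the same path. One of them changes the value of $F(u_i-u_j)$.

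Move $u_i$ along the corresponding loop, keeping the other scores fixed. The sets $D+u_k$ are disjoint. We may therefore choose the path to avoid all of them and the circle to enclose only the intended point. Every other entry $F(u_i-u_k)$ then returns to its initial value.

The identity persists under continuation and is affine in the changed entry. Hence $\partial P/\partial p_{ij}$ vanishes at this table, and by density it is an identity. Repeating the argument makes a nonzero constant an identity, a contradiction.

Some germ is therefore single-valued. It extends to a meromorphic function $\mathcal F$ on $\mathbb C$ with $\Lambda(\mathcal F)=y$.

- If $y=t$, then $\mathcal F$ is injective and hence a Möbius map. But it omits both $0$ and $1$, which are poles of $\Lambda$. This is impossible.
- If $y=e^{ct}$, then $\mathcal F$ omits every zero and pole of $\Lambda$ on the Riemann sphere. These include $0$ and $1$, and Picard's theorem permits no third omitted value. So $\Lambda(p)=C\{p/(1-p)\}^k$, and $F$ is logistic.

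**Five responses hide every row.** Let $F=\sigma$, and let $\Phi\in\mathcal P_5$ be nonnegative and vanish on scalar rows. By Lemma 3.1, it suffices to prove $\Phi=0$.

With strengths $v_i=e^{u_i}$, a tournament with win counts $s_i$ has probability
$$\prod_iv_i^{s_i}\Big/\prod_{i<j}(v_i+v_j). \tag{A.4}$$
These functions are linearly independent for distinct count vectors. Apply Lemma A.1, differentiating in an edge logit for its second part. It follows that $\psi$ sums to zero over the tournaments with any given count vector, and also over those that in addition orient one given edge in a given way.

There are twelve five-vertex tournaments up to isomorphism (Moon, 1968). Only two count sequences are shared: $(1,1,2,3,3)$ by two tournaments and $(1,2,2,2,3)$ by three. So $\psi$ vanishes on all the others.

For $(1,1,2,3,3)$, the count-two vertex beats a count-three vertex in exactly one of the two tournaments. Hence $\psi$ vanishes on both.

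For $(1,2,2,2,3)$, call the extreme vertices H and L and the others middle vertices. Exactly one tournament has L beating H, so $\psi$ vanishes on it. The remaining two, $T_a$ and $T_b$, each have six labelled copies with a given count vector. Writing M for a middle vertex, the pairs beaten by their three middle vertices are
$$T_a:\ \{\mathrm H,\mathrm M\},\{\mathrm L,\mathrm M\},\{\mathrm L,\mathrm M\};\qquad T_b:\ \{\mathrm H,\mathrm L\},\{\mathrm M,\mathrm M\},\{\mathrm L,\mathrm M\}.$$
Thus $\Phi$ is a multiple of $\Phi_*=\Pr(T_a)-\Pr(T_b)$. We show that $\Phi_*$ takes both signs.

Start with a scalar block row whose strengths have law $\pi$. Add a block of mass $\eta$ that beats strength $v$ with probability $z(v)/(z(v)+v)$, where $z>0$. Put $d\nu=v^2(z+v)^{-1}d\pi$. Up to scale, every finitely supported $\nu$ arises in this way.

The first-order term of $\Phi_*$ in $\eta$ places one vertex in the new block. The placements at H and L cancel between $T_a$ and $T_b$. By (A.4), the middle placements give a positive multiple of
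$$\int\frac{v_{\rm H}}{v_{\rm L}}\,\frac{(z_{\rm H}-z_{\rm M'})(z_{\rm M}-z_{\rm L})}{\prod_{i<j}(v_i+v_j)}\,d\nu^{\otimes4}=\tfrac12\iint K_\nu(v_1,v_2)\,z_1z_2\,d\nu\,d\nu.$$
The product is over the four remaining vertices. The equality follows by symmetrizing, with $k_{ij}=v_i/v_j+v_j/v_i$ and
$$K_\nu(v_1,v_2)=\iint\frac{k_{13}+k_{24}-k_{12}-k_{34}}{\prod_{1\le i<j\le4}(v_i+v_j)}\,d\nu(v_3)\,d\nu(v_4).$$
For fixed $\nu$, this quadratic form is unchanged by adding a constant to $z$. We may therefore use any real $z$.

Take $\nu_0=8\delta_2+\delta_{1/2}$. Summing over its atoms gives
$$(1+y)K_{\nu_0}(1,y)=\frac{8(2-y)(1+y)}{9y(y+2)^2}+\frac{8(2y-1)(1+y)}{9y(2y+1)^2}+\frac{32(y^2-7y+1)}{45y(y+2)(2y+1)}.$$
Hence $K_{\nu_0}(1,1)=0$ and $K_{\nu_0}(1,4)=-7/18225$. The symmetric matrix of $K_{\nu_0}$ on $\{1,4\}$ is indefinite.

Now take $\nu=\nu_0+\varepsilon(\delta_1+\delta_4)$. Let $z$ vanish on the old atoms and equal $\zeta/\varepsilon$ on the new ones, where $\zeta\in\mathbb R^2$. As $\varepsilon\downarrow0$, the form converges to the quadratic form of that matrix at $\zeta$. It thus takes both signs, and so does $\Phi_*$ for small $\eta$. Therefore $\Phi=0$. Smaller round robins are marginals of this one. ∎

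*Proof of Corollary 4.1.* Necessity follows from (A.4). For sufficiency, reversing a cyclic triangle on $\{1,2,3\}$ preserves win counts and negates $\widehat\Psi_6$. So its mean is zero, and Theorem 4.3 applies. The hidden rows of Theorem 4.4 give counterexamples with five responses. ∎

### A.6 Stability and the finite-sample certificate

**Lemma A.4.** *If $|\operatorname{logit}W|\le\alpha$, then $\Psi_7:=\mathbb E_W\widehat\Psi_7\ge0$ and $\Delta(W)\le15\cosh^4(\alpha)\,\Psi_7^{1/4}$.*

*Proof.* Put $L(x,y,w)=\int R(x,z)A(z,y)A(z,w)\,dz$. As in (A.2),
$$32\Psi_7=\|RA\|_2^2+\|L\|_2^2.$$
Substitute (A.1) for the second factor of $R^2$ and use $R\mathbf1=0$:
$$R^2(x,y)=(RA)(x,y)-\int(RA)(x,w)\,dw+\int L(x,y,w)A(w,y)\,dw.$$
Centering is an $L^2$ contraction and $R$ is skew, so
$$\|R\|_{\rm op}^2\le\|R^2\|_2\le\|RA\|_2+\|L\|_2\le8\sqrt{\Psi_7}. \tag{A.5}$$

Next define $B=\nabla(A\mathbf1)/(1+A^2)$, dividing entrywise. Then $A-B=R/(1+A^2)$. If $D_w$ is multiplication by $A(\cdot,w)$, entrywise multiplication by $-A^2$ sends an operator $X$ to $\int D_wXD_w\,dw$. This map has norm at most $\tanh^2(\alpha/2)$ for the operator norm. A geometric series gives
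$$\eta:=\|A-B\|_{\rm op}\le\cosh^2(\alpha/2)\|R\|_{\rm op}\le\cosh(\alpha)\|R\|_{\rm op}. \tag{A.6}$$
Moreover,
$$\frac{1+B(x,y)}{1-B(x,y)}=\frac{\int W(x,w)W(w,y)\,dw}{\int W(y,w)W(w,x)\,dw}\in[e^{-2\alpha},e^{2\alpha}].$$
So $B=\tanh(\vartheta/2)$ for a skew $\vartheta$ with $|\vartheta|\le2\alpha$.

The definition of $B$ gives $R_B=B\circ(B^2-A^2)-\nabla\{(B-A)\mathbf1\}$. Since $\|B^2-A^2\|_2\le\eta(\|A\|_2+\|B\|_2)$, we obtain $\|R_B\|_2\le4\eta$.

Put $u=\vartheta\mathbf1$ and $C=\vartheta-\nabla u$, and let $c$ be the triangle circulation of $\vartheta$. Then $\int c^2=3\|C\|_2^2$. The defect of $B$ satisfies $4f=\sinh(c/2)/\prod\cosh(\vartheta/2)$, with the product over the three edges. Therefore
$$3\langle C,R_B\rangle=\int4cf\ge\frac{3\|C\|_2^2}{2\cosh^3\alpha}.$$
This gives $\|C\|_2\le8\eta\cosh^3\alpha$. Finally,
$$\Delta(W)\le\eta+\|B-T_u\|_2\le\eta+\tfrac12\|C\|_2\le5\eta\cosh^3\alpha.$$
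Combine this with (A.5), (A.6) and $5\sqrt8<15$. ∎

*Proof of Theorem 4.5.* Since $|\widehat\Psi_7|\le1$, Hoeffding's inequality gives $|\overline\Psi-\mathbb E_\mu\Psi_7|\le b$ with probability at least $1-\delta$. Lemma A.4 then gives $\mathcal D\le U$. Scalar populations have $\mathbb E_\mu\Psi_7=0$, which gives the stated bound on $U$.

*Policy.* We adapt the monotonicity argument of Anonymous (2027, Lemma B.4). The normalized exponential response map is continuous and compact on the set of densities in $L^2$ bounded by $M=e^{2/\tau}$. Schauder's theorem gives a fixed point.

Let $p$ and $p'$ be fixed points for $A$ and $A'$, and put $\mathcal J=\int(p-p')\log(p/p')$. Then $\|p-p'\|_2^2\le M\mathcal J$ and $\|p'\|_2^2\le M$. By skewness,
$$\tau\mathcal J=\langle p-p',(A-A')p'\rangle\le M\sqrt{\mathcal J}\,\|A-A'\|_{\rm op}.$$
Pinsker's inequality gives $\|p-p'\|_1\le\sqrt{\mathcal J}\le M\|A-A'\|_{\rm op}/\tau$. This proves uniqueness of the policy and the second bound in (4.3).

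*Lower bound.* Let $A_\varepsilon$ have three equal blocks with cyclic payoffs $\varepsilon\le\min\{1/4,\tanh(\alpha/2)\}$. Then $A_\varepsilon\mathbf1=0$ and $\|A_\varepsilon\|_{\rm op}=\varepsilon/\sqrt3$.

Suppose a scalar payoff $T$ has $\gamma=\|A_\varepsilon-T\|_{\rm op}\le\varepsilon$. Then $\|T\|_{\rm op}\le1/2$, and $R_T=0$ gives
$$\|T\|_2\le2\gamma+\|T\|_{\rm op}\|T\|_2.$$
Thus $\|T\|_2\le4\gamma$ and $\varepsilon/\sqrt3\le5\gamma$. This row therefore has $\Delta\ge\varepsilon/9$.

Consider the expected product of the votes on a nonempty set of pairs. It vanishes if some response lies in exactly one of the pairs, because $A_\varepsilon\mathbf1=0$. It also vanishes if the number of pairs is odd, because exchanging two blocks negates $A_\varepsilon$. Every remaining expectation has magnitude at most $\varepsilon^4$.

By Parseval's identity, the round robin has $\chi^2$ divergence at most $2^{\binom m2}\varepsilon^8$ from fair votes. Choose $\varepsilon$ to be a small multiple of $Z^{-1/8}$, depending only on $m$ and $\alpha$. The two $Z$-row laws are then within total variation $0.4$. A valid bound is at least $\varepsilon/9$ with probability at least $0.9$ under $A_\varepsilon$, and hence with probability at least $1/2$ under $W\equiv1/2$. ∎
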